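# Correcting misclassification bias in time series without a test set

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time series obtained by counting the predictions of a classifier suffers from misclassification bias. Existing corrections require a labelled test set or several linked measurements of each unit. We show that, under prior probability shift, the aggregate series can be corrected from its own fluctuations. For $N$ units and $T\le N$ periods we determine the minimax rate of this problem, for any fixed number of classes. Consistent correction is possible precisely when the roughness of the true counts is of smaller order than $\sqrt{N\log T}$. For smooth series, a simple regression estimator attains the rate of a test set of $T$ units. We also let classification errors persist within units, with an unknown common correlation. Correction then remains possible with three or more classes, even if the population size is unknown, but it is impossible with two.

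**Keywords:** Misclassification bias, quantification, prior probability shift, time series, minimax estimation

## 1. Introduction

A statistical institute that wants to know the proportions of some classes in a population, the *base rates*, can let a classifier label every unit and count the labels. The result is biased, because the classification errors rarely cancel. The standard corrections estimate the error probabilities on a manually labelled test set [1].

Official statistics are usually time series. A common model for them is *prior probability shift*: the base rates move, while the error probabilities within each true class stay fixed [2,3]. For this model Kloos [4] proposed the mixed estimator, which corrects every period of a series with one test set drawn at the start. He suggested extensions to more than two classes and to error probabilities that differ between units.

We ask whether that one test set is needed. The level of the observed series cannot reveal the bias, since a high count may come from a high base rate or from many false positives. However, the classifier also determines how much the series fluctuates at each level.

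Consider the solar panel example of [4], with $N=10{,}000$ houses, sensitivity $0.98$ and specificity $0.92$. When 10% of the houses have panels, the counted proportion has mean $0.17$ and variance $0.0682/N$. When 30% have panels, it has mean $0.35$ and variance $0.0574/N$. If the true series is smooth, these four numbers can be estimated without any labels. The line through $(0.17,0.0682)$ and $(0.35,0.0574)$ meets the parabola $x(1-x)$ at $x=0.08$ and $x=0.98$. These are exactly the false positive rate and the sensitivity.

Error probabilities have been estimated without true labels before. Latent class methods use several classifiers on the same units [5–7] or linked records from several periods [8], often through an eigendecomposition [9]. They need joint frequencies of unit-level measurements, which a published series does not contain. Bernstein and Sheldon [10] work with aggregate counts, but they estimate the dynamics of the units and take the noise matrix as an input.

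Our approach borrows from other fields. Reading microscopic parameters from a plot of variance against mean is the idea of fluctuation analysis for ion channels [11]. Removing a trend by differencing is standard in variance estimation [12]. The closest minimax result is due to Kotekal [13], who showed that the common variance of $n$ normal observations with bounded means can be estimated at the rate $\log\log n/\log n$ and no faster. We also use moment methods for normal mixtures [14,15] and the approximation of a normal law by Gauss quadrature [16].

To our knowledge, the following three contributions are new. First, we identify the confusion matrix from the aggregate series of a single classifier, which leads to the *fluctuation estimator*. Second, we show that persistent errors make the two-class problem unsolvable, whereas three or more classes can still be corrected. Third, we derive the minimax rate as a function of the population size and of the length and roughness of the series. One estimator attains this rate without knowing the roughness.

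Section 2 describes the model. Section 3 presents the estimator and the results, and Section 4 discusses their limitations. The Appendix contains all proofs.

## 2. Model without a test set

The population has $N$ units and $J\ge2$ classes, and it is observed in periods $t=1,\dots,T$. The true classes are fixed but unknown, and $\alpha_t$ denotes the vector of base rates. A unit of class $i$ receives label $j$ with probability $p_{ij}$, independently across units and periods. We relax the independence across periods in Section 3.

Let $P=(p_{ij})$ be the confusion matrix, with rows $p_i^\top$. The only data are the classify-and-count vectors $\hat q_1,\dots,\hat q_T$, which hold the proportions of the assigned labels. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or array, $e_j$ for the $j$th unit vector, and $V(p)=\operatorname{diag}(p)-pp^\top$.

Fix an order of differencing $r\ge1$. Divide the series into $m=\lfloor T/(r+1)\rfloor$ disjoint blocks of $r+1$ consecutive periods, where block $b$ starts at $t_b=(b-1)(r+1)+1$. The weights $\omega_i=(-1)^{r-i}\binom ri\binom{2r}{r}^{-1/2}$ satisfy $\sum\omega_i=0$ and $\sum\omega_i^2=1$. Define

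$$
X_b=\sqrt N\sum_{i=0}^r\omega_i\hat q_{t_b+i},\qquad Q_b=\sum_{i=0}^r\omega_i^2\hat q_{t_b+i},\qquad \bar\alpha_b=\sum_{i=0}^r\omega_i^2\alpha_{t_b+i}. \tag{1}
$$

Thus $X_b$ measures the fluctuation in a block and $Q_b$ its level. We make three assumptions, in which $\eta>0$ is fixed.

* **(A1)** $P$ belongs to the set $\mathcal P$ of stochastic matrices with all $p_{ij}\ge\eta$ and all $p_{ii}\ge\frac12+\eta$.
* **(A2)** The $r$th differences of the true counts satisfy $|\Delta^r(N\alpha_t)|\le D$. We call $D$ the *roughness*.
* **(A3)** The smallest eigenvalue of $G=m^{-1}\sum_b\bar\alpha_b\bar\alpha_b^\top$ is at least $\eta$.

For two classes, (A3) says that the base rate varies appreciably over the series. Our method therefore requires the prior probability shift to be present.

Throughout, $c$ and $C$ denote positive constants that depend only on $J$, $r$ and $\eta$. We assume that $T$ exceeds such a constant and that $T\le N$. For the impossibility results we take $\eta$ smaller than a constant depending on $J$. We also put $D_0=1$ if $r\ge J$ and $D_0=1+NT^{-r}$ otherwise.

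**Lemma 1.** *The vector $\hat q_t$ has mean $q_t=P^\top\alpha_t$ and covariance matrix $\Sigma_P(q_t)/N$, where $\Sigma_P$ is the linear map*

$$
\Sigma_P(q)=\operatorname{diag}(q)-P^\top\operatorname{diag}(P^{-\top}q)\,P. \tag{2}
$$

We store the coefficients of a linear map $\Sigma$ in matrices $S=(S_1,\dots,S_J)$, with $(S_j)_{il}=\Sigma(e_i)_{jl}$. The coefficients of $\Sigma_P$ are denoted by $S(P)$.

## 3. Fluctuation estimator

We first show that $S(P)$ determines $P$. Put $E_j=e_je_j^\top$ and $[A,B]=AB-BA$, and define

$$
F_1(S)=\big([E_j,S_l]+[S_j,E_l]\big)_{j,l},\qquad F_2(S)=\big([S_j,S_l]\big)_{j,l},\qquad \Gamma(S)=\frac{|F_2(S)|}{|F_1(S)|}. \tag{3}
$$

**Theorem 1.** *Let $P,P'\in\mathcal P$.*

*(a) Row $j$ of $P$ is the left eigenvector of $E_j-S_j(P)$ for its largest eigenvalue, scaled to sum to one. Moreover, $|P-P'|\le C|S(P)-S(P')|$.*

*(b) If $J\ge3$, then $|F_1(S(P))|\ge c$, and $\Gamma(\gamma S(P))=\gamma$ for every $\gamma>0$. Hence any unknown positive multiple of $S(P)$ determines $P$.*

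*Proof:* See Appendix.

The fluctuation estimator is computed in three steps.

1. Regress the entries of $X_bX_b^\top$ on $Q_b$ by least squares without intercept. Let $\hat S$ hold the coefficients of the fitted linear map.
2. Let $\hat P$ minimise $|S(P')-\hat S|$ over $P'\in\mathcal P$.
3. Put $\hat\alpha_t=\hat P^{-\top}\hat q_t$.

Whenever a step is undefined, we take a fixed element of $\mathcal P$ as $\hat P$. For two classes, step 2 amounts to intersecting the fitted line with the parabola $x(1-x)$, provided that the intersections satisfy (A1).

**Theorem 2.** *Under (A1)–(A3), for every $t$,*

$$
E|\hat P-P|+E|\hat\alpha_t-\alpha_t|\le C\Big(\frac1{\sqrt T}+\frac{D^2}{N}\Big). \tag{4}
$$

*Suppose in addition that $J=2$, that $P$ is fixed and satisfies (A1) strictly, and that $T\to\infty$ with $T=o(N)$ and $D^2/N=o(T^{-1/2})$. Then $\sqrt T(\hat\alpha_{t,2}-\alpha_{t,2})/\sigma$ is asymptotically standard normal, where*

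$$
\sigma^2=\frac{2(r+1)}{(p_{11}+p_{22}-1)^4}\cdot\frac1m\sum_bv_b^2\,\big(\lambda^\top G^{-1}\bar\alpha_b\big)^2, \tag{5}
$$

*with $v_b=\sum_i\bar\alpha_{b,i}\,p_{ii}(1-p_{ii})$ and $\lambda=(-\alpha_{t,1},\alpha_{t,2})^\top$.*

*Proof:* See Appendix.

A smooth series of length $T$ thus gives the same rate as a test set of size $T$. To compare the constants, let the base rate rise linearly from $0.2$ to $0.8$, take $r=2$ and $p_{11}=p_{22}=p$, and estimate the final value. The misclassification estimator of [1,4] inverts the confusion matrix of a test set. With $n$ units drawn at the start, its first-order variance is

$$
\frac{p(1-p)}{n(2p-1)^2}\Big(\frac{0.8^2}{0.2}+\frac{0.2^2}{0.8}\Big).
$$

Table 1 evaluates both asymptotic formulas. At 95% accuracy, one period is worth about one labelled unit.

**Table 1.** First-order variances without and with a test set

| Accuracy $p$ | $T\times$ variance, fluctuation estimator | $n\times$ variance, misclassification estimator | Labels per period |
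|---|---|---|---|
| 0.90 | 1.03 | 0.457 | 0.4 |
| 0.95 | 0.179 | 0.191 | 1.1 |
| 0.99 | 0.0055 | 0.0335 | 6.0 |

In practice, a roof that misleads the classifier once is likely to mislead it again. We therefore consider the following *persistent model*. Each unit $u$ has its own confusion matrix $\Pi_u$, with rows $\pi_{u,i}^\top$, which it keeps for all periods. Given these matrices, all labels are independent. The $\Pi_u$ are independent and identically distributed, with

$$
E[\Pi_u]=P,\qquad \operatorname{Cov}(\pi_{u,i})=(1-\gamma)V(p_i)\quad\text{for all }i, \tag{6}
$$

where $\gamma\in[\eta,1]$ is unknown. For a unit that stays in its class, the indicators of a given label in two periods then have correlation $1-\gamma$. Dirichlet rows with a common concentration are one example, and $\gamma=1$ is the model of Section 2. We assume that at most $fN$ units change their true class between consecutive periods.

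Persistence dampens the fluctuations, so the classifier looks better than it is. For $J\ge3$ we undo this by replacing $\hat S$ with $\hat S/\Gamma(\hat S)$ in step 2. This ratio does not change when $\hat S$ is rescaled. The resulting *scale-free* estimator can therefore be computed from percentages, without knowing $N$.

**Theorem 3.** *Consider the persistent model under (A1)–(A3).*

*(a) If $J\ge3$, the scale-free estimator satisfies, for every $t$,*

$$
E|\hat\alpha_t-\alpha_t|\le C\Big(\frac1{\sqrt T}+\frac{D^2}N+f\Big). \tag{7}
$$

*(b) If $J=2$, $f\ge2/T$ and $D\ge C\big(D_0+\sqrt{(N/T)\log T}\big)$, then every estimator of $\alpha_T$ has worst-case mean absolute error at least $c$, even if $N$ is known.*

*Proof:* See Appendix.

For example, take $r\ge J$, $f=T^{-1/2}$ and $D=N^{1/2}T^{-1/4}$. With three or more classes the error is $O(T^{-1/2})$. With two classes it does not tend to zero.

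Finally, we return to the model of Section 2 and ask how rough a series may be. The bound (4) is informative only for $D=o(\sqrt N)$, when the irregularities of the true counts are smaller than the classification noise. Higher moments allow us to go further. Define

$$
\rho=\min_{k\in\{1,2,\dots\}}\ \max\Big\{\frac{D^2}{kN},\ T^{-1/(2k)}\Big\}. \tag{8}
$$

**Theorem 4.** *If $D\ge CD_0$, then for every $t$,*

$$
c\rho\ \le\ \inf_{\tilde\alpha}\ \sup\ E|\tilde\alpha-\alpha_t|\ \le\ C\rho. \tag{9}
$$

*The infimum is over all estimators based on $\hat q_1,\dots,\hat q_T$, and the supremum is over all $P$ and all series that satisfy (A1)–(A3). The upper bound is attained for all $D$ simultaneously by one estimator.*

*Proof:* See Appendix.

The rate $T^{-1/2}$ is thus attainable exactly when $D=O(N^{1/2}T^{-1/4})$, and the fluctuation estimator is then rate-optimal. For $D$ of order $\sqrt N$, the rate is $\log\log T/\log T$, as in the normal problem of [13]. Since $T^{-1/(2k)}\to0$ exactly when $k=o(\log T)$, uniformly consistent correction is possible if and only if

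$$
D=o\big(\sqrt{N\log T}\big). \tag{10}
$$

This threshold has a simple meaning. If the true classes were drawn afresh in every period, the counts would be multinomial and would reveal nothing beyond their means. Such a series has roughness of order $\sqrt{N\log T}$. Any smaller order of roughness is enough for correction.

## 4. Conclusion and discussion

A smooth series with sufficient prior probability shift contains the information needed to remove its own misclassification bias. We have determined the optimal rate of this correction and the roughness at which it becomes impossible. We have also found that additional classes can help: a third class makes it possible to separate the accuracy of a classifier from the persistence of its errors.

The method has clear limits. Table 1 shows that it needs long series, so a test set of ordinary size will be more precise for annual or quarterly statistics. Disturbances shared by many units, such as a month of poor images, violate the model and would be read as classification noise. The estimator that attains (9) for rough series is a theoretical construction, and we have not studied finite-sample performance by simulation. Our results also do not cover persistence that differs between classes, which is a natural subject for further work.

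## Appendix

We write $L=D/\sqrt N$ and $\bar q_b=P^\top\bar\alpha_b$. The letter $Z$ denotes a standard normal variable, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. The set $\mathcal P$ is compact and its elements are strictly diagonally dominant, so $|P^{-1}|\le C$ on $\mathcal P$.

### Preliminaries

**Proof of Lemma 1.** The label indicator of a unit of class $i$ has mean $p_i$ and covariance $V(p_i)$. By independence,

$$
N\operatorname{Cov}(\hat q_t)=\sum_i\alpha_{t,i}V(p_i)=\operatorname{diag}(q_t)-P^\top\operatorname{diag}(\alpha_t)P.
$$

Substituting $\alpha_t=P^{-\top}q_t$ gives (2). ∎

The units are independent in both models, so $E|\hat q_t-q_t|^4\le C/N^2$ and $E|Q_b-\bar q_b|^4\le C/N^2$. Assumption (A2) gives $|EX_b|\le CL$. For any $\hat P\in\mathcal P$,

$$
|\hat P^{-\top}\hat q_t-\alpha_t|\le C|\hat q_t-q_t|+C|\hat P-P|. \tag{11}
$$

As $T\le N$, it suffices to prove the upper bounds for $E|\hat P-P|$.

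**Lemma 2.** *Let $\hat S$ be obtained by regressing arbitrary random symmetric matrices $W_b$ on $Q_b$, and put*

$$
R=\Big|\frac1m\sum_bQ_b\otimes\big(W_b-\gamma\Sigma_P(Q_b)\big)\Big|.
$$

*Outside an event of probability at most $CN^{-1/2}$, we have $|\hat S-\gamma S(P)|\le CR$.*

**Proof.** Let $\hat G=m^{-1}\sum_bQ_bQ_b^\top$. Then $E|\hat G-P^\top GP|\le CN^{-1/2}$. By (A3) and Markov's inequality, $|\hat G^{-1}|\le C$ outside an event of the stated probability. Since $\Sigma_P$ is linear, the fitted map satisfies

$$
\hat\Sigma(q)-\gamma\Sigma_P(q)=\frac1m\sum_b\big(q^\top\hat G^{-1}Q_b\big)\big(W_b-\gamma\Sigma_P(Q_b)\big), \tag{12}
$$

and the claim follows. ∎

The next lemma is a local limit estimate of a standard type. We write $d_H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$ for the squared Hellinger distance.

**Lemma 3.** *Let $K$ be a sum of $N$ independent vectors in $\{0,e_1,\dots,e_{J-1}\}\subset\mathbb Z^{J-1}$, each taking every value with probability at least $\eta$. Let $K'$ be a normal vector with the mean and covariance of $K$, rounded to the nearest lattice point. Then their laws satisfy $d_H^2\le C/N$.*

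**Proof.** Write $EK=Nq$ and $\operatorname{Cov}(K)=N\Sigma$, and let $\Lambda(\theta)=N^{-1}\log E e^{\theta^\top(K-Nq)}$. On $|\theta|\le1$, the Hessian $\Sigma_\theta$ of $\Lambda$ has eigenvalues in $[c,C]$, and the third derivatives are bounded.

Take a lattice point $y=Nq+\sqrt Nx$ with $|x|\le N^{1/6}$. The equation $\nabla\Lambda(\theta)=x/\sqrt N$ has a solution $\theta=\Sigma^{-1}x/\sqrt N+O(|x|^2/N)$. Exponential tilting by $\theta$ gives

$$
\Pr(K=y)=\exp\Big(-\tfrac12x^\top\Sigma^{-1}x+O\big(|x|^3/\sqrt N\big)\Big)\Pr\nolimits_\theta(K=y).
$$

Under the tilted law, $K$ has mean $y$, and its summands take every value with probability at least $c$. On $[-\pi,\pi]^{J-1}$, the characteristic function of a centred summand and that of the matching normal law are both at most $e^{-c|s|^2}$ in modulus. They differ by at most $C|s|^3$. The two products of $N$ factors therefore differ by at most $CN|s|^3e^{-c(N-1)|s|^2}$. Fourier inversion yields

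$$
\Pr\nolimits_\theta(K=y)=\det(2\pi N\Sigma_\theta)^{-1/2}\big(1+O(N^{-1/2})\big).
$$

Here $\Sigma_\theta=\Sigma+O(|x|/\sqrt N)$. The normal density varies by a factor $1+O((1+|x|)/\sqrt N)$ on the unit cube around $y$. Hence

$$
\Pr(K=y)/\Pr(K'=y)=1+O\big((1+|x|^3)/\sqrt N\big).
$$

These points contribute at most $CN^{-1}\sum_y\Pr(K'=y)(1+|x|^6)\le C/N$ to $d_H^2$. The remaining points have probability at most $Ce^{-cN^{1/3}}$ under both laws. ∎

### Identification

**Proof of Theorem 1.** Equation (2) gives

$$
A_j:=E_j-S_j(P)=P^{-1}\operatorname{diag}(Pe_j)\,P. \tag{13}
$$

Thus $p_i^\top$ is a left eigenvector of $A_j$ with eigenvalue $p_{ij}$. By (A1), the eigenvalue $p_{jj}$ is simple and is the largest.

Define $A_j'$ from $P'$ in the same way. Write $p'_j=P^\top\beta$, so that $\sum_i\beta_i=1$. Then

$$
\beta^\top\big(\operatorname{diag}(Pe_j)-p'_{jj}I\big)P=p_j'^\top(A_j-A_j').
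$$

For $i\ne j$ we have $p'_{jj}-p_{ij}\ge2\eta$, so $|\beta_i|\le C|A_j-A'_j|$. Hence $|p_j'-p_j|\le C|\beta-e_j|\le C|A_j-A_j'|$, which proves (a).

By (13) the matrices $A_j$ commute, and so do the $E_j$. Expanding $[A_j,A_l]=0$ gives $F_2(S(P))=F_1(S(P))$. Now $F_2$ is quadratic, $F_1$ is linear and $\mathcal P$ is compact. Part (b) therefore follows once we show that $F_1(S(P))\ne0$.

Suppose that $F_1(S(P))=0$. For distinct $i,j,l$, entry $(i,l)$ of $[E_j,S_l]+[S_j,E_l]$ equals $(S_j)_{il}=-(A_j)_{il}$, so this entry vanishes. For each $l\ne1$ we can thus write $A_1e_l=x_le_1+y_le_l$. Multiplying by $P$ gives $p_{i1}p_{il}=x_lp_{i1}+y_lp_{il}$, that is,

$$
\frac{x_l}{p_{il}}+\frac{y_l}{p_{i1}}=1\qquad\text{for all }i.
$$

We have $x_l\neq0$, because the first column of $P$ is not constant. Put $z_i=1/p_{i1}$. It follows that $1/p_{il}=\chi_l(z_i)$ for affine functions $\chi_1,\dots,\chi_J$, with $\chi_1(z)=z$.

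The $z_i$ are distinct, because the rows of $P$ are. All $\chi_l$ are positive on the interval spanned by the $z_i$, so $\sum_l1/\chi_l$ is strictly convex there. Since each row of $P$ sums to one, this function equals one at all $J\ge3$ points $z_i$. A strictly convex function takes a value at most twice, which is a contradiction. ∎

### Fluctuation estimator

**Proof of (4) and of Theorem 3(a).** Put $\psi=L^2$ and $\gamma=1$ in the model of Section 2, and $\psi=L^2+f$ in the persistent model. We may assume $\psi\le1$, since the loss is bounded.

Let $\mu_b$ and $\Xi_b$ be the conditional mean and covariance of $X_b$ given all $\Pi_u$. In the model of Section 2, $\mu_b$ is not random. In the persistent model, a unit whose class is constant in block $b$ contributes nothing to $\mu_b$, because $\sum\omega_i=0$. At most $rfN$ units remain, and they contribute independent terms of size $O(N^{-1/2})$. In both cases $E|\mu_b|^2\le C\psi$.

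By (6), $E[V(\pi_{u,i})]=\gamma V(p_i)$. So $\Xi_b$ is an average of $N$ independent bounded matrices, and $E\,\Xi_b=\gamma\Sigma_P(\bar q_b)$. Hence $E|\Xi_b-\gamma\Sigma_P(Q_b)|\le CN^{-1/2}$.

Put $U_b=X_bX_b^\top-\mu_b\mu_b^\top-\Xi_b$. Given the $\Pi_u$, these matrices are independent and centred, and $X_b-\mu_b$ has bounded moments of every fixed order. Thus the $U_b$ are uncorrelated and $E|U_b|^2\le C$. Using the Cauchy–Schwarz inequality to replace $Q_b\otimes U_b$ by $\bar q_b\otimes U_b$, we obtain

$$
E\Big|\frac1m\sum_bQ_b\otimes\big(X_bX_b^\top-\gamma\Sigma_P(Q_b)\big)-\frac1m\sum_b\bar q_b\otimes U_b\Big|\le C(\psi+N^{-1/2}). \tag{14}
$$

The second average has mean square at most $C/m$, so $ER\le C(\psi+T^{-1/2})$.

For the fluctuation estimator, Theorem 1(a) and the definition of $\hat P$ give $|\hat P-P|\le C|\hat S-S(P)|$. Lemma 2 and (11) now prove (4).

For the scale-free estimator, put $\delta=|\hat S-\gamma S(P)|$. If $\delta$ is below a small constant, then Theorem 1(b) and $\gamma\ge\eta$ give $|\Gamma(\hat S)-\gamma|\le C\delta$. Hence $|\hat S/\Gamma(\hat S)-S(P)|\le C\delta$, and so $|\hat P-P|\le C\delta$. For larger $\delta$ the last inequality is trivial. Lemma 2 and (11) prove (7). ∎

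**Proof of (5).** Put $d=p_{22}-p_{12}=p_{11}+p_{22}-1$. Let $v(x)$ and $\hat v(x)$ be the $(2,2)$ entries of $\Sigma_P$ and $\hat\Sigma$ at $(1-x,x)^\top$. These affine functions determine the two maps, and

$$
x(1-x)-v(x)=(x-p_{12})(p_{22}-x).
$$

Let $\zeta_i=\hat v(p_{i2})-v(p_{i2})$ for $i=1,2$. By (12) and (14),

$$
\zeta=G^{-1}\frac1m\sum_b\bar\alpha_b(U_b)_{22}+o_p(T^{-1/2}).
$$

With probability tending to one, $\hat p_{12}$ and $\hat p_{22}$ are the roots of $x(1-x)=\hat v(x)$. Up to $O_p(1/T)$, their errors are $\zeta_1/d$ and $-\zeta_2/d$. Since $\hat\alpha_{t,2}=(\hat q_{t,2}-\hat p_{12})/(\hat p_{22}-\hat p_{12})$, we get

$$
\hat\alpha_{t,2}-\alpha_{t,2}=\lambda^\top\zeta/d^2+o_p(T^{-1/2}).
$$

The variable $X_{b,2}$ has variance $v_b$. Its mean and its third and fourth cumulants tend to zero uniformly in $b$. So the independent variables $(U_b)_{22}$ have variance $2v_b^2+o(1)$, and their fourth moments are bounded. Lyapunov's theorem and $T/m\to r+1$ complete the proof. ∎

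### Upper bound for rough series

We replace $X_bX_b^\top$ in the regression by a local covariance estimate that is less sensitive to $EX_b$.

Put $h=T^{-1/(20J)}$ and $k_*=\lfloor\kappa\log T\rfloor$, where the constant $\kappa\le1$ is chosen below. For $g\in h\mathbb Z^J\cap[0,1+h)^J$, let $\phi_g(q)=\prod_j(1-|q_j-g_j|/h)_+$. There are at most $Ch^{-J}$ such functions. They sum to one on $[0,1]^J$ and have Lipschitz constant at most $C/h$.

Define the normalised Hermite polynomials

$$
H_k(y,s)=\frac{E(y+\mathrm i\sqrt sZ)^{2k}}{(2k-1)!!}=\frac1{(2k-1)!!}\sum_{j=0}^k\binom{2k}{2j}(2j-1)!!\,(-s)^jy^{2k-2j},
$$

with $(-1)!!=1$, so that $H_0=1$. For $0\le s\le v$ we have $EH_k(\nu+\sqrt vZ,s)=E(\nu+\sqrt{v-s}\,Z)^{2k}/(2k-1)!!$. The binomial theorem, Minkowski's inequality and $(2k-1)!!\ge(k/e)^k$ then give, for $k\geq1$,

$$
(v-s)^k\le EH_k(\nu+\sqrt vZ,s)\le\big(|\nu|\sqrt{e/k}+\sqrt{v-s}\big)^{2k}. \tag{15}
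$$

Let $a$ be one of the directions $e_j$ or $(e_j+e_l)/\sqrt2$ with $j<l$, and put $Y_b=a^\top X_b$. Define

$$
\hat B_{g,k}(s)=\frac1m\sum_b\phi_g(Q_b)H_k(Y_b,s),\qquad
\hat v_g=1\wedge\min_{\substack{1\le k\le k_*\\0\le s\le1}}\Big\{s+\Big(\frac{\hat B_{g,k}(s)}{\hat B_{g,0}}+h\Big)_+^{1/k}\Big\}, \tag{16}
$$

with $\hat v_g=0$ if $\hat B_{g,0}=0$. Let $W_b$ be the symmetric matrix with $a^\top W_ba=\sum_g\phi_g(Q_b)\hat v_g$ in each of these directions.

Steps 1 and 2, with $W_b$ in place of $X_bX_b^\top$, give an estimate $\hat P_2$. Denote the original estimate by $\hat P_1$. The final estimator uses $\hat P_1$ in step 3 if $|\hat P_1-\hat P_2|\le\sqrt h$, and $\hat P_2$ otherwise. It does not depend on $D$.

**Proof of the upper bound in Theorem 4.** Always $\rho\ge T^{-1/2}$. If $L^2>\log T$, then $\rho\ge e^{-1/2}$ and the bound is trivial. We therefore assume $L^2\le\log T$.

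Put $v(q)=a^\top\Sigma_P(q)a$. The $Y_b$ are independent, with means $\nu_b$ satisfying $|\nu_b|\le CL$ and variances $v_b=v(\bar q_b)\in[0,1]$. Let

$$
B_{g,k}(s)=\frac1m\sum_b\phi_g(\bar q_b)\,EH_k(\nu_b+\sqrt{v_b}Z,s).
$$

*Step 1: $\hat B$ is close to $B$.* The variable $Y_b-\nu_b$ is a sum of $(r+1)N$ independent centred terms of size $O(N^{-1/2})$. By Hoeffding's inequality, $\|Y_b\|_p\le C\sqrt{\log T}$ for $p\le8\log T$. The same holds if some of the terms are replaced by centred normal variables of equal variance.

For $0\le n\le k_*$ we claim that

$$
\Big\|\frac1m\sum_b\Big(\phi_g(Q_b)Y_b^{2n}-\phi_g(\bar q_b)E(\nu_b+\sqrt{v_b}Z)^{2n}\Big)\Big\|_2\le\frac{C(C\log T)^n}{h\sqrt T}. \tag{17}
$$

There are three sources of error.

* Replacing $\phi_g(Q_b)$ by $\phi_g(\bar q_b)$ costs at most $Ch^{-1}N^{-1/2}(C\log T)^n$, by Hölder's inequality.
* Replacing $Y_b^{2n}$ by its mean then costs at most $m^{-1/2}(C\log T)^n$, by independence.
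* Finally, we exchange the terms of $Y_b$ one at a time for normal variables, as in Lindeberg's method. By a third-order Taylor expansion, each of the $(r+1)N$ exchanges alters the $2n$th moment by at most $Cn^3N^{-3/2}(C\log T)^n$.

Together these prove (17). Insert (17) in the expansion of $H_k$, using $(2j-1)!!\le(\log T)^j$ and $\sum_j\binom{2k}{2j}\le4^k$. For $1\le k\le k_*$ this gives

$$
\Big\|\sup_{0\le s\le1}|\hat B_{g,k}(s)-B_{g,k}(s)|\Big\|_2\le\frac C{h\sqrt T}\Big(\frac{C_1\log T}k\Big)^k,
$$

where $C_1\ge e$ does not depend on $\kappa$. The last factor is at most $T^{\kappa\log(C_1/\kappa)}$. We choose $\kappa$ so small that this is at most $1/h$. The resulting bound $Ch^{-2}T^{-1/2}$ also holds for $k=0$.

By Chebyshev's inequality and a union bound,

$$
\sup_{0\le s\le 1}|\hat B_{g,k}(s)-B_{g,k}(s)|\le h^{J+3}\qquad\text{for all }a,\ g\text{ and }0\le k\le k_*, \tag{18}
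$$

except with probability $Ch^{-3J-10}T^{-1}\log T\le CT^{-1/2}$. From now on we assume (18) and the conclusion of Lemma 2. The exceptional events add at most $C\rho$ to the risk.

*Step 2: the local estimates.* Consider a point $g$ with $B_{g,0}\ge h^{J+1}$. Let $v_-$ be the smallest $v_b$ among the blocks with $\phi_g(\bar q_b)>0$. All these $v_b$ lie within $Ch$ of $v(g)$.

For $s\le v_-$ put $x=B_{g,k}(s)/B_{g,0}$. By (15), $x\ge(v_--s)^k$. By (18),

$$
|\hat B_{g,k}(s)/\hat B_{g,0}-x|\le2h^2(1+x).
$$

As $h\le1/4$ and $(v_--s)^k\le1$, it follows that $\hat B_{g,k}(s)/\hat B_{g,0}+h\ge(v_--s)^k$. The expression minimised in (16) is therefore at least $v_-$. This is also true for $s>v_-$, so $\hat v_g\ge v_-$.

At $s=v_-$ we have $\hat B_{g,k}(s)/\hat B_{g,0}+h\le2x+2h$, and (15) gives $x^{1/k}\le C(L^2/k+h)$. Consequently

$$
|\hat v_g-v(g)|\le C\min_{1\le k\le k_*}\big(L^2/k+h^{1/k}\big)\le C(\rho+h). \tag{19}
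$$

To see the last inequality, let $k_0$ attain the minimum in (8) and put $k_1=\lfloor k_0/(20J)\rfloor$.

* If $k_1=0$, take $k=1$ and use $L^2\le20J\rho$.
* If $1\le k_1\le k_*$, take $k=k_1$. Then $L^2/k\le40J\rho$ and $h^{1/k}\le T^{-1/k_0}\le\rho$.
* If $k_1>k_*$, then $\rho\ge c$, while $k=k_*$ gives a bounded value.

*Step 3: regression and selection.* By (18), the points with $B_{g,0}<h^{J+1}$ have total weight $\sum\hat B_{g,0}\le Ch$. Together with (19), this gives

$$
\frac1m\sum_b|a^\top W_ba-v(Q_b)|\le\sum_g\hat B_{g,0}\big(|\hat v_g-v(g)|+Ch\big)\le C(\rho+h).
$$

By Lemma 2 and Theorem 1(a), $|\hat P_2-P|\le C_2(\rho+h)$ for a constant $C_2\ge1$.

If $C_2(\rho+h)\ge\sqrt h/2$, then $\sqrt h\le C\rho$ because $T$ is large. The selected matrix lies within $\sqrt h$ of $\hat P_2$, so its error is at most $C\rho$.

Otherwise $|\hat P_2-P|<\sqrt h/2$. Then $\hat P_2$ is selected only if $|\hat P_1-P|>\sqrt h/2$, so the selected matrix is at least as accurate as $\hat P_1$. In this case $\rho<\sqrt h$, which forces $k_0<20J$ and $L^2\le20J\rho$. Hence $E|\hat P_1-P|\le C\rho$ by (4). Inequality (11) completes the proof. ∎

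### Lower bounds

Both constructions start from the curve $w$ in the simplex with coordinates

$$
w_i(x)=\frac1{2J}+\frac12\binom{J-1}{i-1}x^{i-1}(1-x)^{J-i},\qquad 0\le x\le1.
$$

These polynomials are linearly independent, so $\int_0^1ww^\top$ is positive definite. For small $\eta$, (A3) therefore holds for every series within a small constant distance of $w^t=w(t/T)$.

Let $[x]$ denote a rounding of a probability vector $x$ to a probability vector with entries in $N^{-1}\mathbb Z$, with error $O(1/N)$. The series $[w^t]$ has roughness at most $CD_0$, since $w$ has degree $J-1$. Let $P^\circ$ have diagonal entries $3/4$ and all other entries $1/(4(J-1))$.

**Proof of Theorem 3(b).** Let $\alpha_t=[w^t]$, and let the first $N\alpha_{t,1}$ units form class 1. At most $2N/T$ units change class in each period.

Mark each unit independently with probability $1/4$. Put $\Pi_u=P^\circ$ for unmarked units, and exchange the two rows of $P^\circ$ for marked units. This is a persistent model with $p_{11}=p_{22}=5/8$ and $\gamma=4/5$.

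Given the marks, the data have exactly the same law as in a second model. In that model $P=P^\circ$ and $\gamma=1$, and the true class of every marked unit is reversed in all periods. Call its base rates $\alpha_t^*$. The same units change class in both models, and $E\alpha_t^*=(\frac14,\frac14)^\top+\frac12\alpha_t$.

At most $2rN/T$ units contribute to any difference $\Delta^r(N\alpha_t^*)$. By Hoeffding's inequality and a union bound, with probability at least $1/2$ we have for all $t$

$$
|\alpha_t^*-E\alpha_t^*|\le C\sqrt{\frac{\log T}N},\qquad|\Delta^r(N\alpha^*_t)|\le C\Big(D_0+\sqrt{\frac{N\log T}T}\Big).
$$

On this event the second model satisfies (A1)–(A3) for small $\eta$, and $|\alpha_T^*-\alpha_T|\ge1/8$. If an estimator has worst-case risk $R^*$, the triangle inequality on this event gives $2R^*\ge1/16$. ∎

**Proof of the lower bound in Theorem 4.** We use two classical facts about the probabilists' Hermite polynomials $\mathrm{He}_n$ [17].

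* By Gauss quadrature, for every $k\ge1$ there is a variable $\xi$ on the zeros of $\mathrm{He}_k$ whose first $2k-1$ moments are those of $Z$. It satisfies $|\xi|\le2\sqrt{k-1}$ and $E\xi^2\le1$.
* By Mehler's formula, for $0\le\beta<1$ the density of $\mathcal N(\sqrt\beta\,y,1-\beta)$ relative to $\mathcal N(0,1)$ is $\sum_n\beta^{n/2}\mathrm{He}_n(y)\mathrm{He}_n(\cdot)/n!$. In particular, $\sum_n2^{-n}\mathrm{He}_n(y)^2/n!=(2/\sqrt3)e^{y^2/3}$.

Let $k'$ be the smallest positive integer with $L^2/k'\le T^{-1/(2k')}$, and put $k=\min(k',\lceil\log T\rceil)$. Evaluating (8) at $k'$, and at $k'-1$ if $k'\geq2$, shows that $\rho\le1$ and

$$
\rho\le2T^{-1/(2k)},\qquad(k-1)\rho\le L^2. \tag{20}
$$

Put $\varepsilon=c_1\rho$ for a small constant $c_1$, and $\tau_t^2=\varepsilon(1-\varepsilon)w_1^t$. Let $P^\varepsilon$ be $P^\circ$ with its first row replaced by $(1-\varepsilon)p_1^\circ+\varepsilon p_2^\circ$. Let $\xi_1,\dots,\xi_T$ be independent copies of $\xi$. We compare two hypotheses:

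$$
\begin{aligned}
\text{I:}\quad&P=P^\varepsilon,&&\alpha_t=[w^t];\\
\text{II:}\quad&P=P^\circ,&&\alpha_t=\big[w^t+(N^{-1/2}\tau_t\xi_t-\varepsilon w_1^t)(e_1-e_2)\big].
\end{aligned}
$$

Under II the classifier is better, and the true series supplies the missing noise.

By (20), the terms in $\xi_t$ add at most $C\sqrt{N\varepsilon(k-1)}\le C\sqrt{c_1}\,D$ to the roughness. Moreover $N\varepsilon\ge c_1\sqrt T$, so these terms and the rounding errors change $\alpha_t$ by $o(\varepsilon)$, uniformly as $T\to\infty$. For small $c_1$ and large $T$, all parameter values under both hypotheses therefore satisfy (A1)–(A3). The values of $\alpha_t$ under I and II always differ by at least $c\varepsilon$.

It remains to compare the laws of the data. Put $\delta=p_1^\circ-p_2^\circ$ and $q^t=(P^\varepsilon)^\top w^t$. We have

$$
V\big((1-\varepsilon)p_1^\circ+\varepsilon p_2^\circ\big)=(1-\varepsilon)V(p_1^\circ)+\varepsilon V(p_2^\circ)+\varepsilon(1-\varepsilon)\delta\delta^\top.
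$$

Writing $\Sigma^t=\Sigma_{P^\varepsilon}(q^t)$, it follows that $\Sigma_{P^\circ}(q^t)=\Sigma^t-\tau_t^2\delta\delta^\top$. Drop the last coordinate of all vectors, so that these covariance matrices have eigenvalues in $[c,C]$. We approximate the law of $N\hat q_t$ by the rounded versions of

$$
\mathcal N(Nq^t,N\Sigma^t)\quad\text{under I},\qquad E_\xi\,\mathcal N\big(Nq^t+\sqrt N\tau_t\xi\delta,\ N(\Sigma^t-\tau_t^2\delta\delta^\top)\big)\quad\text{under II}. \tag{21}
$$

Given $\xi_t$, the exact mean differs from the one in (21) by $O(1)$. The exact covariance, divided by $N$, differs by $O((1+|\xi_t|)/\sqrt N)$. The corresponding normal laws thus have Kullback–Leibler divergence at most $C(1+\xi_t^2)/N$. The quantity $d_H^2$ is bounded by this divergence, is jointly convex, and does not increase under rounding. By Lemma 3, both approximations are therefore accurate to $d_H^2\le C/N$.

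After an affine change of coordinates, the two laws in (21) differ in one independent coordinate only. Its laws are $\mathcal N(0,1)$ and $E_\xi\,\mathcal N(\sqrt\beta\,\xi,1-\beta)$, where $\beta=\tau_t^2\delta^\top(\Sigma^t)^{-1}\delta\le C\varepsilon\le\frac12$. Their $\chi^2$ divergence, which also bounds $d_H^2$, is

$$
\sum_{n\ge2k}\frac{\beta^n\,(E\,\mathrm{He}_n(\xi))^2}{n!}\le(2\beta)^{2k}\frac2{\sqrt3}Ee^{\xi^2/3}\le2(4\beta)^{2k}\le\frac2T.
$$

The last step uses (20) and a small $c_1$.

The laws of $\hat q_t$ under I and II thus satisfy $d_H^2\le C/T$. The periods are independent under both hypotheses, so the laws of the whole series have Hellinger affinity at least $(1-C/T)^T\ge c$. By the Cauchy–Schwarz inequality, their overlap $\sum\min(\Pr_{\mathrm I},\Pr_{\mathrm{II}})$ is at least half the squared affinity.

For any estimator, the risk under I and the average risk under II sum to at least the separation $c\varepsilon$ times this overlap. Its worst-case risk is therefore at least $c\rho$. ∎
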